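\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\wH}{\omega^{\textnormal{H}}}

\title{\textbf{LRCs: A Short Proof of Duality for the \\ Refined Weight Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the MacWilliams-type identity on which Gruica, Jany, and Ravagnani base their LP bound for locally recoverable codes (LRCs). The identity counts, in terms of the dual code, the codewords of given weight whose support contains a given set $S$. Our proof covers all linear codes over finite fields and all sets $S$. It writes both counting conditions as one product over the coordinates and dualizes this product by a dimension count. It needs no binomial moments, inversion formula, characters, or previously established MacWilliams identity. We also show that, when $|S|$ lies strictly between the dual distance and the length, the dual counts for sets of size $|S|$ need not determine the counts for $S$. This answers a question of the same authors.
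\end{abstract}

\medskip

\section{Introduction}

A \textit{locally recoverable code} allows a storage system to restore a lost symbol by reading only a few others~\cite{Gopalan}. For a linear code, this is a condition on the dual: the code has locality $r$ precisely when every coordinate lies in the support of a dual codeword of weight at most $r+1$; see~\cite[Lemma~5]{GXY}. The ordinary weight distribution does not record where the supports lie.

For this reason Gruica, Jany, and Ravagnani~\cite{GJR} study the number $W_i^S(\mC)$ of codewords of weight $i$ in a code $\mC$ whose support contains a set $S$. Their main theorem~\cite[Theorem~3.8]{GJR} expresses this number through the numbers $W_j^D(\mC^\perp)$ with $D \subseteq S$, and supplies the duality constraints of their linear program. The proof counts the codewords whose support lies between two sets, turns this count into a binomial moment identity through a long sequence of nested sums, and then inverts the moments. We know of no other written proof for arbitrary~$S$. For $|S|=1$ there are derivations from the classical MacWilliams identity~\cite{GJR22} and from its version for split weight enumerators~\cite{Simonis}; see~\cite[Remark~4.6]{GJR}.

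In this paper, we prove the theorem for arbitrary $S$ by a direct computation with polynomials in one variable $z$. Give each non-zero entry of a codeword the factor $z$, each zero entry outside~$S$ the factor $1$, and each zero entry in $S$ the factor $0$. The product of these factors records the weight and enforces the support condition at once. After passing to the dual code one still has a product, and the formula of~\cite{GJR} is read off from its coefficients. Expanding an enumerator over sets of coordinates and dualizing term by term is a classical method, going back to MacWilliams~\cite{MacWilliams} and Greene~\cite{Greene}. Our contribution is to apply it with these factors, which makes the moment identity and its inversion unnecessary.

Section~\ref{sec:codes} fixes the notation and proves the one fact of linear algebra that we need. Section~\ref{sec:duality} contains the proof of the theorem, followed by a comparison with earlier arguments. In Section~\ref{sec:application} we use the same computation to answer a question raised in~\cite{GJR}. All numbering and comparisons refer to the arXiv version of~\cite{GJR}; we have not consulted the journal version.

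\section{Codes and Shortening}\label{sec:codes}

In what follows, $\F_q$ is a finite field with $q$ elements, $n$ is a positive integer, $[n]=\{1,\dots,n\}$, and $T^c=[n]\setminus T$ for $T \subseteq [n]$.

\begin{definition}
A \textbf{code} is any linear subspace $\mC \le \F_q^n$, and $\mC^\perp$ is its \textbf{dual} for the standard inner product. A vector $x \in \F_q^n$ has \textbf{support} $\sigma(x):=\{l \in [n] : x_l \ne 0\}$ and \textbf{weight} $\wH(x):=|\sigma(x)|$. The \textbf{shortening} of $\mC$ by $T \subseteq [n]$ is
$$\mC(T):=\{x \in \mC : \sigma(x) \subseteq T\}.$$
\end{definition}

The following standard fact is the only link between $\mC$ and $\mC^\perp$ that we use.

\begin{lemma}\label{lem:short}
Let $\mC \le \F_q^n$ have dimension $k$ and let $T \subseteq [n]$. Then
$$|\mC(T)| = q^{k-n+|T|}\,|\mC^\perp(T^c)|.$$
\end{lemma}

\begin{proof}
Let $V=\{x \in \F_q^n : \sigma(x) \subseteq T\}$. Then $\mC(T)^\perp=(\mC \cap V)^\perp=\mC^\perp+V^\perp$ and $\mC^\perp \cap V^\perp=\mC^\perp(T^c)$. Hence $n-\dim \mC(T)=(n-k)+(n-|T|)-\dim \mC^\perp(T^c)$.
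\end{proof}

\section{The Refined Weight Distribution and Its Dual}\label{sec:duality}

In this section we prove~\cite[Theorem~3.8]{GJR} in its original form. It concerns the following numbers, introduced in~\cite[Definition~3.2]{GJR}.

\begin{definition}
The \textbf{refined weight distribution} of $\mC \le \F_q^n$ consists of the numbers
$$W_i^S(\mC):=|\{x \in \mC : \wH(x)=i, \ S \subseteq \sigma(x)\}|, \qquad 0 \le i \le n, \quad S \subseteq [n].$$
\end{definition}

\begin{notation}
For $\alpha \in \F_q$, let $\varepsilon(\alpha)=1$ if $\alpha=0$ and $\varepsilon(\alpha)=0$ otherwise. For an integer $a \ge 0$ we set $\binom{a}{b}=0$ unless $0 \le b \le a$. For $a<0$ any convention may be used, as the proof will show.
\end{notation}

\begin{theorem}[Gruica, Jany, Ravagnani]\label{thm:main}
Let $\mC \le \F_q^n$ be a code of dimension $k$, let $S \subseteq [n]$, and let $s=|S|$. For $0 \le i \le n$,
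\begin{multline}\label{eq:main}
W_i^S(\mC)=q^{k-n-s}(q-1)^{s}\sum_{t=s}^n\sum_{j=0}^n\sum_{D \subseteq S}\sum_{B \subseteq D}(-1)^{i-t+|D|}\,q^t\,(q-1)^{-|B|} \\
\cdot\binom{n-t}{i-t}\binom{n-s-j+|B|}{t-s}\,W_j^D(\mC^\perp).
\end{multline}
\end{theorem}

\begin{proof}
Let $z$ be an indeterminate. Put $c_l=-z$ for $l \in S$ and $c_l=1-z$ for $l \notin S$. The factor $z+c_l\,\varepsilon(x_l)$ equals $z$ if $x_l \ne 0$. If $x_l=0$, it equals $0$ for $l \in S$ and $1$ for $l \notin S$. Therefore
\begin{align}
\sum_{i=0}^n W_i^S(\mC)\,z^i
&=\sum_{x \in \mC}\ \prod_{l=1}^n\bigl(z+c_l\,\varepsilon(x_l)\bigr) \nonumber\\
&=\sum_{T \subseteq [n]}|\mC(T)|\;z^{|T|}\prod_{l \notin T}c_l \nonumber\\
&=q^{k-n}\sum_{T \subseteq [n]}|\mC^\perp(T^c)|\;(qz)^{|T|}\prod_{l \notin T}c_l \nonumber\\
&=q^{k-n}\sum_{y \in \mC^\perp}\ \prod_{l=1}^n\bigl(qz\,\varepsilon(y_l)+c_l\bigr). \label{eq:product}
\end{align}
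The third equality is Lemma~\ref{lem:short}. The second and the fourth come from multiplying out the products, with $T$ the set of factors from which the first summand is taken.

Suppose that $y$ has weight $j$ and $\sigma(y)\cap S=B$, so that $y$ has $m=n-s-j+|B|$ zeros outside~$S$. By the Binomial Theorem, its product in~\eqref{eq:product} is
\begin{multline}\label{eq:oneword}
(-z)^{|B|}\,(qz-z)^{s-|B|}\,(1-z)^{n-s-m}\,\bigl(qz+(1-z)\bigr)^m \\
=(-1)^{|B|}(q-1)^{s-|B|}\sum_{t=s}^n\binom{m}{t-s}\,q^{t-s}\,z^t(1-z)^{n-t}.
\end{multline}
By inclusion-exclusion on the coordinates in $S \setminus B$, the number of such $y \in \mC^\perp$ is
\begin{equation}\label{eq:count}
\sum_{B \subseteq D \subseteq S}(-1)^{|D|-|B|}\,W_j^D(\mC^\perp).
\end{equation}
The sum over $y$ in~\eqref{eq:product} is thus obtained by multiplying the right-hand side of~\eqref{eq:oneword} by~\eqref{eq:count} and summing over $0 \le j \le n$ and $B \subseteq S$. (If no $y$ corresponds to $(j,B)$, for instance if $m<0$, then~\eqref{eq:count} is zero.) Since $z^i$ has coefficient $(-1)^{i-t}\binom{n-t}{i-t}$ in $z^t(1-z)^{n-t}$, comparing coefficients of $z^i$ gives~\eqref{eq:main}.
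\end{proof}

For $S=\emptyset$, equation~\eqref{eq:product} is the classical MacWilliams identity~\cite{MacWilliams} as it stands, because a dual codeword of weight $j$ has product $(1-z)^j(1+(q-1)z)^{n-j}$. It is also convenient for computing by hand when $S \neq \emptyset$.

\begin{example}
Take the binary simplex code $\mC$ of length $7$ and dimension $3$, and $S=\{1\}$. Its dual is the Hamming code. The dual codewords with $y_1=0$ have weights $0,3,4$ with multiplicities $1,4,3$, and those with $y_1 \ne 0$ have weights $3,4,7$ with multiplicities $3,4,1$. With $u=1+z$ and $v=1-z$, the right-hand side of~\eqref{eq:product} is
$$\frac{z}{16}\bigl(u^6+4u^3v^3+3u^2v^4-3u^4v^2-4u^3v^3-v^6\bigr)=\frac{z}{16}\,(u^2-v^2)^3=4z^4.$$
Indeed, four codewords of $\mC$ are non-zero in the first coordinate, and all four have weight~$4$.
\end{example}

We close the section by comparing the proof with earlier work.

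\begin{remark}
The proof in~\cite{GJR} passes through a double counting lemma (Lemma~3.3 there), a formula for the number of codewords with $S \subseteq \sigma(x) \subseteq T$ (Proposition~3.5), the binomial moment identity (Proposition~3.6), and an inversion formula (Lemma~3.7). None of these is needed above. The choice $c_l=-z$ on $S$ imposes the support condition, and $W_i^S(\mC)$ is a coefficient from the first line on, so there is no system of equations to solve. The two proofs share Lemma~\ref{lem:short} and the elementary count~\eqref{eq:count}, which corresponds to Claim~A of~\cite{GJR}.
\end{remark}

\begin{remark}
Equation~\eqref{eq:product} is a specialization of known MacWilliams identities for coordinate partitions and for supports; see Simonis~\cite{Simonis} and Britz~\cite{Britz}. We derived it by the method of~\cite{MacWilliams,Greene}, which Tang~\cite{Tang} has recently used, also without characters, for codes over finite commutative Frobenius rings.

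The other approaches to the refined weight distribution treat $|S|=1$ and start from a MacWilliams identity. In~\cite[Theorem~3.6]{GJR22} the classical identity is applied to a non-degenerate code and to one of its shortenings, and the dual of the shortening is then analyzed in four cases. A derivation from~\cite{Simonis} is reported in~\cite[Remark~4.6]{GJR}. Kang and Xiong~\cite{KX} obtain the numbers $W_j^{\{l\}}(\mC^\perp)$ as marginals of a three-block distribution, whose transform they compute with characters and Krawtchouk polynomials. One could also reach Theorem~\ref{thm:main} from the partition $\{S,S^c\}$. This requires proving the two-block identity, extracting the part with full weight on $S$, rewriting the remaining Krawtchouk polynomial, and then still applying~\eqref{eq:count}. The four lines of~\eqref{eq:product} compute the required part directly.
\end{remark}

\section{An Application to Sets of Fixed Size}\label{sec:application}

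Let $d^\perp$ be the \textbf{dual distance} of a code $\mC \ne \F_q^n$, that is, the least weight of a non-zero vector of~$\mC^\perp$. When $|S| \le d^\perp$, the number $W_i^S(\mC)$ can be computed from the parameters of the code and the numbers $W_j^T(\mC^\perp)$ with $|T|=|S|$; see~\cite[Corollary~3.10]{GJR}. Gruica, Jany, and Ravagnani ask, right after that corollary, whether this remains possible for $|S|>d^\perp$. Over every finite field, it fails in general for $d^\perp<|S|<n$.

\begin{proposition}
Let $1 \le e<s<n$ be integers and let $S \subseteq [n]$ have size $s$. There are codes $\mC_1,\mC_2 \le \F_q^n$, both of dimension $n-1$ and dual distance $e$, such that
$$W_j^T(\mC_1^\perp)=W_j^T(\mC_2^\perp) \quad \textnormal{for all $0 \le j \le n$ and all $T \subseteq [n]$ with $|T|=s$,}$$
but $W_s^S(\mC_1) \ne W_s^S(\mC_2)$.
\end{proposition}

\begin{proof}
Let $y \in \F_q^n$ have weight $e$, let $b=|\sigma(y)\cap S|$, and let $\mC=\langle y\rangle^\perp$. This code has dimension $n-1$ and dual distance $e$. Every dual codeword has weight at most $e<s$, so $W_j^T(\mC^\perp)=0$ whenever $|T|=s$. Taking the coefficient of $z^s$ in~\eqref{eq:product} and~\eqref{eq:oneword} gives
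$$q\,W_s^S(\mC)=(q-1)^s+(-1)^b(q-1)^{s-b+1}.$$
Since $1 \le e<s<n$, we can choose $y$ with $b=e$ and also with $b=e-1$. The last summand is non-zero and has opposite signs for these two choices, which therefore give the required codes.
\end{proof}

\end{document}
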